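# Sharp Sample Threshold for Training Unfolded ISTA and ADMM Networks With Smooth Soft-Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** LISTA and ADMM-CSNet are standard learned solvers for linear inverse problems. Shah et al. gave a threshold on the number $T$ of training samples below which these networks, with smooth soft-thresholding, satisfy the PL$^*$ condition. That threshold presupposes a nonsingular tangent kernel and shows no gain from depth. We obtain an asymptotically sharp threshold without this hypothesis. For width $m$, depth $4\le L\le\sqrt m/2$ and $n\ge2\sqrt m$ measurements, gradient descent (GD) from an explicit structured initialization fits arbitrary targets on almost every set of
$$T\le (L-2)(m+n)-6L\sqrt m$$
observations. Convergence is exponential, and under Gaussian measurement noise the number of iterations is polynomial. No algorithm can fit generic targets once $T>(L-1)m+Ln$. For the standard Gaussian initialization, we prove that the kernel is nonsingular up to the same threshold, and we enlarge the bound of Shah et al. by a factor of order $m$.

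## I. Introduction

A linear inverse problem asks for a signal in $\mathbb R^m$ given $n<m$ noisy linear measurements. Unfolding turns $L$ iterations of a solver for this problem into a network with $L$ trainable layers. ISTA gives LISTA [1], and ADMM gives ADMM-CSNet [2]. Few guarantees are known for the training of such networks; see the survey [3].

The closest work is that of Shah et al. [4], which builds on the PL$^*$ framework of [5]. Suppose that the tangent kernel at a standard Gaussian initialization has least eigenvalue $\lambda_0>0$. Theorem 5 of [4] asserts the $\mu$-PL$^*$ condition on a ball of radius $R$ when
$$T=\tilde O\big(m(\lambda_0-\mu)^2/R^2\big).\tag{1}$$
It leaves open for which $T$ one has $\lambda_0>0$, and whether the ball is large enough to force convergence. The networks have $P=Lm(m+n)$ weights and must satisfy $mT$ equations, so the best conceivable threshold is about $L(m+n)$.

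More is known for feed-forward neural networks (FFNNs). From suitable initializations, GD converges if one layer has at least $T$ neurons [6]. It also memorizes random data if one layer has more weights than there are constraints, by a polylogarithmic factor [7], [8]. The initialization in [8] duplicates neurons and amplifies the last layer. Interpolating weights are known to exist within constant factors of the parameter count [9], [10], again by duplicating neurons. For deep tanh networks, [11] proves linear independence of the parameter derivatives and local convergence near an exact fit.

The arguments in [6]–[10] take their degrees of freedom from a single weight matrix, which in an unfolded network cannot account for more than $m+n$ samples. Duplication is also an obstacle. The width equals the output dimension, so there are no spare neurons, and pairing neurons forfeits half of the weights. Our contributions are as follows.

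- We prove that GD on all layers reaches zero loss for arbitrary targets when $T\le(L-2)(m+n)-6L\sqrt m$. This is at least a fraction $1-2/L-6/\sqrt m$ of $P/m$. The initialization cancels the network output through an identity between cubic polynomials, and duplicates only $O(L\sqrt m)$ of the $Lm$ neurons.
- For the Gaussian initialization, we prove that $\lambda_0>0$ almost surely in the same range. We also lower the Hessian upper bound of [4] from $\tilde O(\sqrt m)$ to $O(1/\sqrt m)$, and replace $m$ by $m^2$ in (1).
- We exhibit sample sizes at which GD trains an unfolded network to zero loss, while an FFNN of the same width and depth has no interpolating weights.

**Outline:** Section II describes the networks, and Section III gives the convergence criterion. Section IV contains the results, Section V evaluates the thresholds, and Section VI concludes. The longer proofs are in the Appendix.

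**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $B(\mathbf w,R)$ for a closed ball. Scalar functions and powers act entrywise on vectors, and $\odot$ is the entrywise product. Superscripts $l,j$ on vectors and matrices index layers. The $s$th coordinate vector of $\mathbb R^m$ is $\mathbf v_s$, and $[m]=\{1,\dots,m\}$.

## II. Problem Formulation

### A. LISTA and ADMM-CSNet

We use the networks and the normalization of [4]. For $\lambda>0$, the activation is $\sigma(t)=\log(1+e^{t-\lambda})-\log(1+e^{-t-\lambda})$. It is odd, and
$$\sigma'(t)=1-\frac{\sinh\lambda}{\cosh\lambda+\cosh t}.$$
We have $a\le\sigma'<1$ with $a=2/(1+e^\lambda)$, and $|\sigma''|\le1/4$. Moreover, $\sigma$ is holomorphic on $|t|<\pi$, with $\sigma(t)=at+bt^3+O(t^5)$ and $b>0$.

Let $\mathbf p^l$ be the argument of $\sigma$ in layer $l$. The LISTA state is $\mathbf x^l=\sigma(\mathbf p^l)$. The ADMM-CSNet states are $\mathbf z^l=\sigma(\mathbf p^l)$ and $\mathbf u^l=\mathbf p^l-\sigma(\mathbf p^l)$. Put $\nu=0$ for LISTA and $\nu=1$ for ADMM-CSNet, and let
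$$\phi(t)=(1+\nu)\sigma(t)-\nu t,\qquad \chi(t)=\nu(t-\sigma(t)).$$
On an input $\mathbf y\in\mathbb R^n$, both networks then read
$$\mathbf p^{l+1}=\frac{W_1^{l+1}}{\sqrt n}\mathbf y+\frac{W_2^{l+1}}{\sqrt m}\phi(\mathbf p^l)+\chi(\mathbf p^l),\qquad \mathbf f=\frac{\sigma(\mathbf p^L)}{\sqrt m}.\tag{2}$$
In the first layer, the pair $(\phi(\mathbf p^0),\chi(\mathbf p^0))$ stands for $(\mathbf x^0,\mathbf 0)$ or $(\mathbf z^0-\mathbf u^0,\mathbf u^0)$, respectively.

### B. The Training Problem

Collect the observations in $Y\in\mathbb R^{n\times T}$, the targets in $X\in\mathbb R^{m\times T}$, and the weights in $\mathbf w\in\mathbb R^P$. Let $\mathcal P(\mathbf w)\in\mathbb R^{m\times T}$ have the vectors $\mathbf p^L$ of the $T$ samples as columns, and let $\mathcal F=\sigma(\mathcal P)/\sqrt m$. The loss and the GD iteration are
$$\mathcal L(\mathbf w)=\tfrac12\|\mathcal F(\mathbf w)-X\|_F^2,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t).$$
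We ask how large $T$ can be if $\mathcal L(\mathbf w_t)\to0$ is to hold for arbitrary $X$.

## III. PL$^*$-Based Convergence

Let $J$ be the Jacobian of $\mathcal F$, and let $K=JJ^\top$ be the tangent kernel. Wherever $K\succeq\mu I$, we have $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$, which implies the $\mu$-PL$^*$ condition. We use the following known path-length argument [12], [13].

**Lemma 1.** *Suppose that $K\succeq\mu I$ and $\|\nabla^2\mathcal L\|\le1/\eta$ on $B(\mathbf w_0,R)$, where $R>\sqrt{8\mathcal L(\mathbf w_0)/\mu}$. Then GD stays in this ball and converges to a zero of $\mathcal L$, with $\mathcal L(\mathbf w_t)\le(1-\eta\mu)^t\mathcal L(\mathbf w_0)$.*

*Proof.* Assume $\mathcal L(\mathbf w_t)>0$. Put $\mathbf g=\nabla\mathcal L(\mathbf w_t)$ and $\mathbf w'=\mathbf w_t-\tau\mathbf g$, with $0\le\tau\le\eta$. While $\mathbf w_t$ and $\mathbf w'$ are in the ball, $\mathcal L(\mathbf w')\le\mathcal L(\mathbf w_t)-\tau\|\mathbf g\|^2/2$. Hence
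$$\sqrt{\mathcal L(\mathbf w_t)}-\sqrt{\mathcal L(\mathbf w')}\ge\frac{\tau\|\mathbf g\|^2}{4\sqrt{\mathcal L(\mathbf w_t)}}\ge\sqrt{\mu/8}\,\|\mathbf w'-\mathbf w_t\|.$$
Until it first meets the boundary, the polygonal GD path therefore has length at most $\sqrt{8\mathcal L(\mathbf w_0)/\mu}<R$. So it never meets the boundary, and it converges. Taking $\tau=\eta$ gives the rate. ∎

## IV. Optimization Guarantees

### A. Assumptions

Throughout, $n\le m$. Section IV-B uses the assumptions of [4]: the initial weights are i.i.d. $\mathcal N(0,1)$, and the entries of the observations and initial states are bounded by a constant $c_0$. Sections IV-C and IV-D use the following assumption instead.

**(A)** The initial states are zero, $L\ge4$, and $2L\le\sqrt m\le n/2$. For ADMM-CSNet, $\lambda\ne\ln3$.

Under (A), the matrix $W_2^1$ has no effect on the network. We write
$$T_0=(L-2)(m+n)-6L\sqrt m.$$

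### B. Hessian Spectral Norm and the Gaussian Initialization

For one sample, let $\|\mathbf H\|=\sup_{\|\mathbf v\|=1}\|D^2\mathbf f[\mathbf v,\mathbf v]\|$. In [4] the Hessian norm is placed between $\tilde\Omega(1/\sqrt m)$ and $\tilde O(\sqrt m)$, and (1) is obtained from the smaller value. The next theorem shows that this value is indeed an upper bound.

**Theorem 1.** *There is $c_1=c_1(L,c_0)$ such that, with probability at least $1-4Le^{-m/2}$, every sample and every $\mathbf w\in B(\mathbf w_0,\sqrt m)$ satisfy $\|D\mathbf f\|\le c_1/\sqrt m$ and $\|\mathbf H\|\le c_1/\sqrt m$. In particular, $\lambda_0=\lambda_{\min}(K(\mathbf w_0))\le c_1^2/m$.*

**Theorem 2.** *On the same event, the following hold.*

*(a) Let $0<\mu<\lambda_0$. Then $K\succeq\mu I$ on $B(\mathbf w_0,R)$ whenever*
$$T\le\frac{m^2(\lambda_0-\mu)^2}{4c_1^4R^2}.\tag{3}$$

*(b) If the observations are linearly independent, then $K\succeq\frac{a^2}{mn}\lambda_{\min}(Y^\top Y)I$ on all of $\mathbb R^P$. GD with a small enough step then converges exponentially to zero loss, from any initialization.*

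*(c) If $T>n$ and the initial states are zero, then $K$ is singular at some point of $B(\mathbf w_0,3\sqrt{Lmn})$.*

Both proofs are in the Appendix. Part (a) improves (1) by a factor of order $m$ under the same hypotheses.

Part (c) limits what such estimates can achieve. Since $\mu\le c_1^2/m$, Lemma 1 needs $R>\sqrt{8m\mathcal L(\mathbf w_0)}/c_1$. It therefore cannot apply at the Gaussian initialization once $T>n$ and $\mathcal L(\mathbf w_0)\ge2c_1^2Ln$. For fixed $L$ and an initial loss of order $T$, the method stops at $T=O(n)$, whatever the width. To go further, we move the center of the ball.

### C. A Structured Initialization

*1) Reduction to a cubic network.* Let $a_1=(1+\nu)a-\nu$, which is nonzero by (A). Define
$$U^l=\frac{W_1^l}{\sqrt n},\qquad M^l=a_1\frac{W_2^l}{\sqrt m}+\nu(1-a)I,\qquad \varrho(t)=\frac{\sigma(t)-at}{a_1}.$$
Then $\varrho(t)=\beta t^3+O(t^5)$ with $\beta\neq0$. The recursion (2) becomes $\mathbf p^1=U^1\mathbf y$ and
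$$\mathbf p^{l+1}=U^{l+1}\mathbf y+M^{l+1}\mathbf p^l+\big((1+\nu)M^{l+1}-\nu I\big)\varrho(\mathbf p^l).\tag{4}$$

Let $0<\epsilon<1$ and $\theta=(V^l,C^l)_{l=1}^{L-1}$, where $V^l$ is $m\times n$, $C^l$ is $m\times m$, and $\|C^l-I\|\le1/2$. We assign weights to $\theta$ by
$$\begin{aligned}&Z^L=\epsilon^5I,\quad Z^l=\frac{C^l+\nu Z^{l+1}}{1+\nu},\quad M^{l+1}=(Z^{l+1})^{-1}Z^l&&(1\le l<L),\\&U^1=\epsilon V^1,\quad U^l=\epsilon(V^l-M^lV^{l-1})&&(2\le l<L).\end{aligned}\tag{5}$$
The matrix $U^L$ is left free. The Appendix shows that the inverses exist, and that the nonlinear part of $\mathbf p^L$ is, to leading order in $\epsilon$, a multiple of
$$Q(\theta;\mathbf y)=\sum_{l=1}^{L-1}C^l(V^l\mathbf y)^3.$$
Thus all hidden layers together act as one wide layer of cubic neurons. We need a point at which $Q$ vanishes identically while most of its parameter derivatives remain independent.

*2) Cancelling the output.* Let $g$ be the least integer with $\binom g2\ge m$, and put $d=g+L-2$ and $k=(g+1)L$. Since $g<\sqrt{2m}+2$, assumption (A) gives
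$$d\le2\sqrt m\le n,\qquad k\le2L\sqrt m\le m.\tag{6}$$
Name the coordinates of $\mathbf y$ as $\alpha_1,\dots,\alpha_g,\ \xi_1,\dots,\xi_{L-2},\ \zeta_1,\dots,\zeta_{n-d}$. Give each $s\in[m]$ its own pair $\{\alpha,\alpha'\}$ of the first $g$ coordinates, and set $t_s=\alpha+\alpha'$. Let
$$I_s=\{3,\dots,L-2\}\ \text{ for } s\le k,\qquad I_s=\{1,\dots,L-2\}\ \text{ for } s>k.$$
Let $\bar\xi_s$ be the mean of the $\xi_l$ over $l\in I_s$, with an empty mean read as $\xi_1$.

Let $\xi$ range over $L$ linear forms: the $\xi_l$, and their means over the two index sets above. List the $k$ forms $\xi,\ \alpha_1+\xi,\dots,\alpha_g+\xi$ as $h_1,\dots,h_k$, allowing repetitions. The key identity is
$$(\alpha+\alpha'+\xi)^3=(\alpha+\xi)^3+(\alpha'+\xi)^3-\xi^3+3\alpha\alpha'(\alpha+\alpha'+2\xi).$$
Its last term is affine in $\xi$, so it cancels when a sum is compared with its mean. Hence
$$\sum_{l\in I_s}(t_s+\xi_l)^3-|I_s|(t_s+\bar\xi_s)^3=\sum_{j=1}^kG_{sj}h_j^3,\qquad\sum_j|G_{sj}|\le6L.\tag{7}$$
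All $m$ outputs can therefore be cancelled by one shared family of $k$ cubes.

Pad $G$ with zero columns to size $m\times m$, and let $\Lambda=(24L\sqrt m)^{1/3}$. Define $\theta_\circ$ by $C_\circ^1=I-\Lambda^{-3}G$, by $C^l_\circ=I$ for $l\ge2$, and by
$$(V_\circ^l\mathbf y)_s=\begin{cases}t_s+\xi_l,&l\in I_s,\\ \Lambda h_s,&l=1,\ s\le k,\\ -\Lambda h_s,&l=2,\ s\le k,\\ -|I_s|^{1/3}(t_s+\bar\xi_s),&l=L-1.\end{cases}$$
Since $\|G\|_F\le6L\sqrt m$, we have $\|C_\circ^1-I\|\le1/4$.

**Definition 1.** The point $\mathbf w_\epsilon$ is given by (5) at $\theta=\theta_\circ$, together with $U^L=-\epsilon M^LV_\circ^{L-1}$ and $W_2^1=0$. It depends only on the architecture, $\lambda$ and $\epsilon$.

*3) The surviving features.* For $s\in[m]$, let $\Phi_s$ be the following list of polynomials in $\mathbf y$:

- (i) the $n$ coordinates;
- (ii) $(t_j+\xi_l)^3$ for $j\in[m]$ and $l\in I_j$;
- (iii) $(t_s+\xi_l)^2\zeta_r$ for $l\in I_s$ and $r\in[n-d]$;
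- (iv) $h_s^2\zeta_r$ for $r\in[n-d]$, if $s\le k$.

**Lemma 2.** *Under (A), the following hold.*

*(a) $Q(\theta_\circ;\cdot)=0$ and $T_0\le|\Phi_s|\le L(m+n)$.*

*(b) For each cubic $\varphi\in\Phi_s$, some entry of a matrix $C^l$ or $V^l$ with $l\le L-2$ gives a partial derivative of $Q$ at $\theta_\circ$ equal to $\kappa\varphi\mathbf v_s$, with $\kappa\ge1$.*

*(c) If all monomial coefficients of $\sum_{\varphi\in\Phi_s}u_\varphi\varphi$ have modulus at most $\omega$, then $|u_\varphi|\le2L^2\omega$ for all $\varphi$.*

*Proof.* (a) In output $s$, the terms $\pm\Lambda^3h_s^3$ cancel if present. What remains is the difference of the two sides of (7). Type (ii) has $(L-2)m-2k$ members. Types (iii) and (iv) together have $(L-3)(n-d)$ or $(L-2)(n-d)$ members. The count now follows from (6).

(b) We have $\partial Q/\partial C^l_{sj}=(V^l\mathbf y)_j^3\mathbf v_s$. The derivative with respect to the coefficient of $\zeta_r$ in row $s$ of $V^l$ is $3(V^l\mathbf y)_s^2\zeta_r\,C^l\mathbf v_s$. Also, $C_\circ^l\mathbf v_s=\mathbf v_s$ unless $l=1$ and $s\le k$. This covers types (ii) and (iii). For type (iv), take $l=2$.

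(c) Type (i) is immediate. If $t_j=\alpha+\alpha'$, the monomial $\alpha\alpha'\xi_l$ occurs only in $(t_j+\xi_l)^3$, with coefficient 6. Next, choose a summand $\alpha$ of $t_s$, absent from $h_s$ if $s\le k$. Then $\alpha\xi_l\zeta_r$ occurs only in $(t_s+\xi_l)^2\zeta_r$, with coefficient 2. So $|u_\varphi|\le\omega$ for types (i)–(iii).

Finally, some $\xi_l$ has coefficient at least $1/L$ in $h_s$. The monomial $\xi_l^2\zeta_r$ then has coefficient at least $L^{-2}$ in $h_s^2\zeta_r$. It occurs in at most one other member, which is of type (iii), with coefficient 1. This gives the bound for type (iv). ∎

For $T\le T_0$, let $\Phi_s(Y)$ be the $|\Phi_s|\times T$ matrix of values of $\Phi_s$ at the observations. Let $\gamma(Y)$ be the smallest singular value among these $m$ matrices.

**Lemma 3.** *Assume (A) and $T\le T_0$. Let $\mathbf y_i=A\mathbf x_i+\mathbf e_i$, where $A$ and $X$ are arbitrary and fixed, and the $\mathbf e_i\sim\mathcal N(0,\varsigma^2I)$ are independent. For $0<\delta<1$, put*
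$$N_0=m+\|A\|+\|X\|_F+\varsigma+1/\varsigma+1/\delta.$$
*With probability at least $1-\delta$, we have $\gamma(Y)\ge N_0^{-c}$ and $\|Y\|_F\le N_0^c$, for an absolute constant $c$. In particular, $\gamma(Y)>0$ for Lebesgue-almost every $Y$.*

The proof is in the Appendix.

### D. Sharp Threshold for PL$^*$ and Convergence

We can now state the main result.

**Theorem 3.** *Consider LISTA or ADMM-CSNet under (A), and let*
$$T\le(L-2)(m+n)-6L\sqrt m.$$
*Let $X$ be arbitrary, and let $\gamma(Y)>0$, as holds for almost every $Y$. Put $N=\max\{m,\|X\|_F,\|Y\|_F,1/\gamma(Y)\}$. There is $c_2=c_2(\lambda)$ such that the following hold for every $0<\epsilon\le N^{-c_2}$.*

*(a) $K\succeq\epsilon^{-7/2}I$ on $B(\mathbf w_\epsilon,\epsilon^{3/2})$, so the PL$^*$ condition holds on this ball.*

*(b) From every $\mathbf w_0\in B(\mathbf w_\epsilon,\epsilon^5)$, GD with step $\eta=\epsilon^{14}$ converges to weights that fit all samples exactly, and*
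$$\mathcal L(\mathbf w_t)\le\epsilon^{-1}(1-\epsilon^{11})^t.$$

*Both statements remain true if $\lambda$ is trained together with the weights.*

The proof is in the Appendix. Under Gaussian noise, Lemma 3 allows $\epsilon$ to be fixed in advance as a negative power of $N_0$. With probability at least $1-\delta$, loss $\tau<1/2$ is then reached within $\mathrm{poly}(N_0)\log(1/\tau)$ iterations.

The next result verifies the hypothesis of [4] and shows that the threshold is sharp.

**Corollary 1.** *Assume (A).*

*(a) If $T\le T_0$, then for almost every $Y$ the standard Gaussian initialization has $\lambda_0>0$ almost surely.*

*(b) If $T>(L-1)m+Ln$, then for every $Y$ the kernel is singular at all $\mathbf w$, and almost no $X$ can be fitted exactly.*

*Proof.* (a) The function $\det K(\mathbf w)$ is real analytic on $\mathbb R^P$, and it is nonzero at $\mathbf w_\epsilon$ for small $\epsilon$. Its zero set is therefore null.

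(b) The smooth map $\mathcal F$ depends on only $m((L-1)m+Ln)<mT$ variables. So $J$ has rank below $mT$, and the image of $\mathcal F$ is null. ∎

The ratio of the two thresholds tends to one as $L$ and $m$ grow.

**Comparison with FFNN:** The comparison in [4] is between upper bounds on kernel eigenvalues. Theorem 3 separates the thresholds themselves. The FFNN of [4], with width $m$ and depth $L$, has $m((L-1)m+n)$ weights. The argument for Corollary 1(b) therefore gives the following.

**Corollary 2.** *Assume (A) and $(L-1)m+n<T\le T_0$. For almost every $(X,Y)$, GD as in Theorem 3 trains both unfolded networks to zero loss, whereas no weights of the FFNN give zero loss.*

This range has length $(L-3)n-m-6L\sqrt m$. For $n=m/5$, it is nonempty when $L\ge9$ and $m$ is large.

## V. Numerical Values of the Thresholds

The table evaluates the formulas above; no simulation is involved. Its first row has the dimensions of the larger experiment in [4].

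| $m$ | $n$ | $L$ | FFNN upper limit | $\lfloor T_0\rfloor$ | Unfolded upper limit |
|---|---|---|---|---|---|
| $10^3$ | $200$ | 11 | 10,200 | 8,712 | 12,200 |
| $10^4$ | $2\cdot10^3$ | 30 | 292,000 | 318,000 | 350,000 |
| $10^6$ | $2\cdot10^5$ | 100 | 99,200,000 | 117,000,000 | 119,000,000 |

## VI. Conclusion

As depth and width grow under (A), the number of samples with arbitrary targets that LISTA and ADMM-CSNet can fit is asymptotic to $P/m$, and GD attains it.

The convergence theorem relies on a structured initialization, and its polynomial iteration bound is too large for practical use. From the standard Gaussian initialization, we prove the local PL$^*$ condition up to $T_0$, but convergence for arbitrary targets only for $T\le n$. Theorem 2(c) shows that closing this gap requires more than uniform conditioning on a ball. Exact soft-thresholding and the regime $n<2\sqrt m$ also remain open.

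## Appendix

### Proof of Theorem 1

A standard Gaussian $m\times m'$ matrix has norm at most $\sqrt m+\sqrt{m'}+t$ with probability at least $1-2e^{-t^2/2}$ [14]. With the stated probability, all $2L$ initial matrices thus have norm at most $3\sqrt m$. On $B(\mathbf w_0,\sqrt m)$, their norms are at most $4\sqrt m$.

Let dots denote derivatives along a unit direction in weight space. We have $\phi(0)=\chi(0)=0$, $|\phi'|,|\chi'|\le1$, $|\phi''|\le1/2$ and $|\chi''|\le1/4$. Using $\|\mathbf v\odot\mathbf v\|\le\|\mathbf v\|^2$, we obtain from (2)
$$\begin{aligned}\|\mathbf p^{l+1}\|&\le4c_0\sqrt m+5\|\mathbf p^l\|,\\ \|\dot{\mathbf p}^{l+1}\|&\le c_0+\|\mathbf p^l\|/\sqrt m+5\|\dot{\mathbf p}^l\|,\\ \|\ddot{\mathbf p}^{l+1}\|&\le2\|\dot{\mathbf p}^l\|+3\|\dot{\mathbf p}^l\|^2+5\|\ddot{\mathbf p}^l\|.\end{aligned}$$
The first layer has $\|\mathbf p^1\|=O(\sqrt m)$, $\|\dot{\mathbf p}^1\|=O(1)$ and $\ddot{\mathbf p}^1=0$. Hence $\dot{\mathbf p}^L$ and $\ddot{\mathbf p}^L$ are $O(1)$, with constants depending only on $L$ and $c_0$.

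The derivative bounds follow from $\mathbf f=\sigma(\mathbf p^L)/\sqrt m$. Finally, $\lambda_0$ is at most any diagonal entry of $K(\mathbf w_0)$, which is at most $c_1^2/m$. ∎

### Proof of Theorem 2

(a) Since $\lambda_0\le c_1^2/m$,
$$\sqrt{\lambda_0}-\sqrt\mu\ge\frac{\lambda_0-\mu}{2\sqrt{\lambda_0}}\ge\frac{\sqrt m(\lambda_0-\mu)}{2c_1}.$$
Thus (3) implies $c_1R\sqrt{T/m}\le\sqrt{\lambda_0}-\sqrt\mu$. In particular $R\le1$, so Theorem 1 applies on $B(\mathbf w_0,R)$. It gives $\|J(\mathbf w)-J(\mathbf w_0)\|\le c_1R\sqrt{T/m}$ there. The least singular value of $J(\mathbf w)^\top$ is therefore at least $\sqrt\mu$.

(b) For $S\in\mathbb R^{m\times T}$, the $W_1^L$-block of $J^\top S$ is $(\sigma'(\mathcal P)\odot S)Y^\top/\sqrt{mn}$. The bound on $K$ follows from $\sigma'\ge a$. Apply Lemma 1 on a large enough ball, on which $\nabla^2\mathcal L$ is bounded by compactness.

(c) Set every $W_1^l$ to zero. This moves $\mathbf w_0$ by at most $3\sqrt{Lmn}$ and makes every $\mathbf p^l$ vanish. At this point, each directional derivative of $\mathbf f$ is a linear function of $\mathbf y$. Hence $J$ has rank at most $mn<mT$. ∎

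### Proof of Lemma 3

We combine column distances with polynomial anti-concentration, as in [15]. The Carbery–Wright inequality [16] states that a nonzero polynomial $q$ of degree at most three in a Gaussian vector satisfies
$$\Pr\big(|q|\le\tau\|q\|_{L^2}\big)\le c'\tau^{1/3},$$
where $c'$ is absolute.

Fix $s$ and $i$, and condition on all observations except $\mathbf y_i$. Since $T\le|\Phi_s|$, some unit vector $\mathbf u$ is orthogonal to the other columns of $\Phi_s(Y)$. Put $q=\sum_\varphi u_\varphi\varphi$. The distance of column $i$ from the span of the others is at least $|q(\mathbf y_i)|$. As $|\Phi_s|\le m^2$ and $2L^2\le m$, Lemma 2(c) shows that $q$ has a monomial coefficient of modulus at least $m^{-2}$.

Expand $q$ in the orthonormal Hermite polynomials of $(\mathbf y-A\mathbf x_i)/\varsigma$. There are at most $(n+1)^3$ terms, each with coefficient at most $\|q\|_{L^2}$ in modulus. Each of these Hermite polynomials has monomial coefficients in $\mathbf y$ bounded by $N_0^{O(1)}$. Therefore $\|q\|_{L^2}\ge N_0^{-O(1)}$.

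Take $\tau=(\delta/(2c'mT))^3$ and a union bound over $s$ and $i$. With probability at least $1-\delta/2$, all the distances are at least $N_0^{-O(1)}$. Every unit vector in $\mathbb R^T$ has an entry of modulus at least $T^{-1/2}$, so $\gamma(Y)$ is at least $T^{-1/2}$ times the least distance.

By Markov's inequality, $\|Y\|_F\le\|A\|\|X\|_F+\varsigma\sqrt{2nT/\delta}$ with probability at least $1-\delta/2$. This proves both bounds. Letting $\delta\to0$ gives the last assertion. ∎

### Proof of Theorem 3

Two familiar devices enter the proof: smooth neurons transmit small signals almost linearly [17], and amplifying a vanishing output makes training lazy [18], [8].

Write $O_*(u)$ for a quantity of norm at most $N^cu$, where $c$ depends only on $\lambda$. All dimensions are at most $N^3$, so the choice of matrix norm is immaterial. We use finitely many inequalities of the form $O_*(\epsilon^\kappa)\le1$ with fixed $\kappa>0$. They all hold if $c_2$ is large enough.

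*Step 1: Expansion in $\epsilon$.* Let $\mathcal D$ be the set of complex $\theta$ with $\|\theta-\theta_\circ\|\le1/4$ in the Euclidean norm. On $\mathcal D$ we have $\|C^l-I\|\le1/2$. For $l<L$, we have $Z^l=C^l$ if $\nu=0$, and
$$Z^l=\sum_{j=l}^{L-1}2^{l-j-1}C^j+2^{l-L}\epsilon^5I\quad\text{if }\nu=1.$$
In both cases $\|Z^l-z_lI\|\le z_l/2$ for some $z_l\in[1/2,1]$. Hence
$$\|Z^l\|\le3/2,\qquad\|(Z^l)^{-1}\|\le4\qquad(l<L).\tag{8}$$
By (5), the weights of layers $1,\dots,L-1$ are holomorphic and $O_*(1)$ on $\mathcal D$.

Fix a sample $\mathbf y$. Put $\mathbf r^l=\mathbf p^l-\epsilon V^l\mathbf y$ for $l<L$, and $\mathbf r^L=\mathbf p^L-(U^L+\epsilon M^LV^{L-1})\mathbf y$. Then $\mathbf r^1=0$. Multiplying (4) by $Z^{l+1}$ gives $Z^{l+1}\mathbf r^{l+1}=Z^l\mathbf r^l+C^l\varrho(\mathbf p^l)$, so
$$Z^l\mathbf r^l=\sum_{j<l}C^j\varrho(\mathbf p^j)\qquad(l\le L).\tag{9}$$

Let $\rho\ge1$, with $\rho=O_*(1)$, bound all $\|V^l\mathbf y\|$ on $\mathcal D$. Let $l<L$, and suppose that $\|\mathbf r^j\|\le\epsilon\rho$ for $j<l$. Then $\|\mathbf p^j\|\le2\epsilon\rho\le1$. Since $|\varrho(t)|\le c|t|^3$ on the complex unit disc, (8) and (9) give
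$$\|\mathbf r^l\|\le6Lc(2\epsilon\rho)^3\le\epsilon\rho.$$
By induction, $\mathbf r^l$ is holomorphic and $O_*(\epsilon^3)$ on $\mathcal D$ for all $l<L$. Consequently $\varrho(\mathbf p^l)=\beta\epsilon^3(V^l\mathbf y)^3+O_*(\epsilon^5)$.

Apply (9) with $l=L$, and let $Q(\theta)$ be the $m\times T$ matrix of values of $Q$ on the samples. We obtain
$$\mathcal P=\big(U^L+\epsilon^{-4}Z^{L-1}V^{L-1}\big)Y+\epsilon^{-2}\beta Q(\theta)+E(\theta),\tag{10}$$
where $Q$ and $E$ are holomorphic and $O_*(1)$ on $\mathcal D$. By Cauchy's estimates, the first two derivatives of $Q$, of $E$, and of the weights of layers $1,\dots,L-1$ are $O_*(1)$ when $\|\theta-\theta_\circ\|\le1/8$.

*Step 2: The coordinates cover the ball.* Let $\mathbf w$ be complex with $\|\mathbf w-\mathbf w_\epsilon\|\le2\epsilon^{3/2}$. We show that $\mathbf w$ satisfies (5) for some $\theta$ with
$$\theta-\theta_\circ=O_*(\epsilon^{1/2}).\tag{11}$$
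For $j\le l<L$, let $\Pi_{l,j}=M^l\cdots M^{j+1}$, and mark values at $\mathbf w_\epsilon$ by a circle. By (8), $\Pi^\circ_{l,j}=(Z_\circ^l)^{-1}Z_\circ^j$ has norm at most 6. We have
$$\Pi_{l,j}-\Pi_{l,j}^\circ=\sum_{i=j+1}^l\Pi^\circ_{l,i}(M^i-M^i_\circ)\Pi_{i-1,j}.$$
Induction on $l$ gives $\|\Pi_{l,j}\|\le7$ and $\Pi_{l,j}-\Pi_{l,j}^\circ=O_*(\epsilon^{3/2})$. With $Z^L=\epsilon^5I$, define for $l<L$
$$Z^l=\epsilon^5M^L\Pi_{L-1,l},\qquad C^l=(1+\nu)Z^l-\nu Z^{l+1},\qquad V^l=\epsilon^{-1}\sum_{j\le l}\Pi_{l,j}U^j.$$
These formulas return $\theta_\circ$ at $\mathbf w_\epsilon$. Since $\epsilon^5M^L_\circ$ and $U_\circ^j/\epsilon$ for $j<L$ are $O_*(1)$, they give (11). In particular $\theta\in\mathcal D$, so the $Z^l$ are invertible and (5) holds. If $\mathbf w$ is real, so is $\theta$.

*Step 3: The kernel.* Fix a real $\mathbf w\in B(\mathbf w_\epsilon,\epsilon^{3/2})$ and a matrix $S\in\mathbb R^{m\times T}$ with $\|S\|_F=1$. Row $s$ of $S$ is a combination of the rows of $\Phi_s(Y)$, with a coefficient vector of norm at most $1/\gamma(Y)$. By Lemma 2(b), there are a matrix $\Gamma$ and a direction $\dot\theta$ supported on layers $l\le L-2$, both $O_*(1)$, such that
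$$\Gamma Y+\beta\,DQ(\theta_\circ)[\dot\theta]=S.$$
Add to $\dot\theta$ the component $\dot V^{L-1}=\epsilon^2(Z^{L-1})^{-1}\Gamma$, and hold $C^{L-1}$ and $U^L$ fixed. Then $Z^{L-1}$ and the whole last layer are fixed. By Step 1, the induced direction $\dot{\mathbf w}$ in weight space is $O_*(1)$. By (10) and (11),
$$D\mathcal P[\dot{\mathbf w}]=\epsilon^{-2}\big(S+O_*(\epsilon^{1/2})\big).$$
Pairing with $S$ gives $\|D\mathcal P^\top S\|\,\|\dot{\mathbf w}\|\ge\epsilon^{-2}/2$. So the least singular value of $D\mathcal P^\top$ is at least $N^{-c}\epsilon^{-2}$.

The Jacobian $J$ is $D\mathcal P$ followed by a diagonal map with entries at least $a/\sqrt m$. Hence
$$\lambda_{\min}(K(\mathbf w))\ge a^2m^{-1}N^{-2c}\epsilon^{-4}\ge\epsilon^{-7/2},$$
which proves (a).

*Step 4: Convergence.* At $\mathbf w_\epsilon$, the first two terms of (10) vanish, by Definition 1 and Lemma 2(a). Thus $\mathcal P(\mathbf w_\epsilon)=O_*(1)$. By (11), $\mathcal P=O_*(\epsilon^{-7/2})$ on the complex ball of radius $2\epsilon^{3/2}$ about $\mathbf w_\epsilon$.

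On $B(\mathbf w_\epsilon,\epsilon^{3/2})$, Cauchy's estimates give $D\mathcal P=O_*(\epsilon^{-5})$ and $D^2\mathcal P=O_*(\epsilon^{-13/2})$. Since $\sigma'$ and $\sigma''$ are bounded on $\mathbb R$, on this ball
$$\|\nabla^2\mathcal L\|\le\|J\|^2+\|\mathcal F-X\|_F\,\|D^2\mathcal F\|=O_*(\epsilon^{-27/2})\le\epsilon^{-14}.$$

Let $\mathbf w_0\in B(\mathbf w_\epsilon,\epsilon^5)$. The bound on $D\mathcal P$ gives $\mathcal L(\mathbf w_0)=O_*(1)\le\epsilon^{-1}$. With $\mu=\epsilon^{-7/2}$,
$$\sqrt{8\mathcal L(\mathbf w_0)/\mu}=O_*(\epsilon^{7/4})<\epsilon^{3/2}/2.$$
Lemma 1 therefore applies on $B(\mathbf w_0,\epsilon^{3/2}/2)\subset B(\mathbf w_\epsilon,\epsilon^{3/2})$. Since $\eta\mu\ge\epsilon^{11}$, part (b) follows.

*Step 5: Trainable $\lambda$.* Treat $\lambda$ as one more coordinate of $\mathbf w$. Near its initial value, $a_1$ and $\beta$ stay away from zero, and $\varrho$ is jointly holomorphic in $\lambda$ and $|t|\le2$. So Step 1 holds uniformly in $\lambda$.

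Moving $\lambda$ by at most $2\epsilon^{3/2}$ changes $\epsilon^5M^L$ and each $M^l$ with $l<L$ by $O_*(\epsilon^{3/2})$, which is all that Step 2 needs. Step 3 uses directions that keep $\lambda$ fixed. Step 4 is unchanged, because the first and second derivatives of $\sigma$ in the real variables $(t,\lambda)$ are bounded. ∎
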